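# Informative Absence in Networks of Contexts

Claude

*Autonomous unpublished manuscript*

### A uniform evidence law for nested and crossed experience

## Abstract

A learner who never hears an expression gains evidence that it is prohibited. How much evidence is gained when the omissions come from contexts that are related to one another? Zhao (2026) found the asymptotic answer for equally sampled, conditionally independent contexts with one fixed concentration parameter. We prove that the same law, with the same constant, holds in every finite acyclic network of Beta-distributed usage rates. Depth, overlap, exposure, concentrations, and form-choice probabilities are all arbitrary. A single number \(T\) summarizes the design: given a shared rate \(\mu\), the probability of complete absence lies between \((1-\mu)^T\) and \(e^{-T\mu}\). Under a \(\mathrm{Beta}(A,B)\) prior, the evidence is \(A\log T\) plus an explicit constant, with an optimal \(O(1/T)\) error that is uniform over networks. A deterministic recursion approximates \(T\), and we find its exact worst-case error in terms of the smallest input to a context. On trees, the recursion is accurate within an absolute factor at every depth. It also yields a closed formula in which each level of nesting costs one logarithm. Finally, uncertainty about the concentration parameter can give context number and repetition different exponents.

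**Keywords:** indirect negative evidence; context diversity; hierarchical Bayesian inference; Chinese restaurant franchise; negative dependence.

## 1. Introduction

Suppose a child has heard a hundred conversations and none has contained *He donated her the book*. The conversations may have involved a hundred unrelated people. More plausibly, they involved ten people who returned to the same ten topics. A speaker who avoids the construction then explains many omissions at once, and so does a topic that never calls for it. The weight of the absence should depend on this pattern of overlap.

Bayesian accounts measure that weight by the probability of the omissions under the hypothesis that the expression is permitted [2,3]. Zhao [1] analyzed a hierarchy with a shared rate \(\mu\sim\mathrm{Beta}(A,B)\) and conditionally independent local rates drawn from \(\mathrm{Beta}(\kappa\mu,\kappa(1-\mu))\). Write

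\[
d_\kappa(s)=\kappa[\psi(\kappa+s)-\psi(\kappa)],\qquad \Lambda=\frac{\Gamma(A+B)}{\Gamma(B)},
\]

where \(\psi\) is the digamma function. Zhao's joint evidence law [1, Proposition 1] states that \(n\) omissions in each of \(C\) contexts have likelihood

\[
L\sim\Lambda\,[C\,d_\kappa(n)]^{-A}\qquad\text{as }C\,d_\kappa(n)\to\infty,\tag{1}
\]

with \(A,B,\kappa\) fixed. The proof expands an explicit product of linear factors in \(\mu\). When contexts overlap, no such product of real factors need exist.

Deeper and overlapping hierarchies are common in language modeling [4–6]. For two-level hierarchies with a fixed number of groups, there is also a detailed asymptotic theory of the associated cluster counts [7,8]. To our knowledge, however, Equation (1) is the strongest available statement about the omission likelihood, and none of these results is uniform in the structure of the hierarchy.

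We show that Equation (1) is a special case of an inequality that holds in every acyclic network and at every sample size. The main step divides the target expression into two variants and shows that their absences are negatively correlated. We then determine the scale that replaces \(C\,d_\kappa(n)\) and evaluate it for several designs. Supplements S1–S6 contain the proofs.

## 2. Theory

### 2.1 Networks of communicative contexts

Number the contexts \(1,\dots,V\), and let a root \(0\) carry the shared rate \(\theta_0=\mu\). Context \(v\) has a concentration \(\kappa_v>0\) and weights \(w_{vu}\ge0\) for \(u<v\), with \(\sum_u w_{vu}\le1\). Its rate is generated by

\[
\theta_v\mid\theta_0,\dots,\theta_{v-1}\sim\mathrm{Beta}\big(\kappa_v\bar\theta_v,\ \kappa_v(1-\bar\theta_v)\big),\qquad \bar\theta_v=\sum_{u<v}w_{vu}\theta_u.\tag{2}
\]

If \(\bar\theta_v\) is 0 or 1, then \(\theta_v=\bar\theta_v\). When \(w_{vu}>0\), we call \(u\) a *parent* of \(v\) and \(v\) a *child* of \(u\). A conversation can thus inherit its tendencies from a speaker, a topic, and the preceding conversation.

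The *depth* \(D\) is the largest number of contexts in a chain of parents and children, not counting the root. The network is a *tree* if each context has exactly one parent, with weight one.

There are finitely many observation occasions. Occasion \(i\) is located at \(v(i)\in\{0,\dots,V\}\) and has a known form-choice probability \(r_i\in(0,1]\). Given the rates, a permitted target occurs independently on each occasion with probability \(r_i\theta_{v(i)}\). We assume that every context has an occasion or a child, since other contexts can be deleted. Define

\[
m(\mu)=\mathbb E\Big[\prod_i(1-r_i\theta_{v(i)})\,\Big|\,\mu\Big],\qquad L=\mathbb E[m(\mu)],\qquad I=-\log L.
\]

A prohibited target never occurs, so complete absence lowers the log odds of permission by \(I\).

The function \(m\) is a polynomial (Supplement S1). We call

\[
T=-m'(0)
\]

the *effective exposure*. It depends on the design and not on the prior for \(\mu\). In the design of Equation (1), \(T=C\,d_\kappa(n)\).

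### 2.2 One evidence law for all networks

By definition, \(T\) describes \(m\) only at the point \(\mu=0\). The following result shows that it controls the whole function.

**Proposition 1 (uniform evidence law).** For every network and every \(\mu\in[0,1]\),

\[
\boxed{(1-\mu)^T\le m(\mu)\le e^{-T\mu}.}\tag{3}
\]

(a) Let \(\mu\sim\mathrm{Beta}(A,B)\). There is a constant \(c\), depending only on \(A\) and \(B\), such that every network with \(T\ge1\) satisfies

\[
-\frac{A(A+1)}{2T}-\frac c{T^2}\ \le\ \frac{T^AL}{\Lambda}-1+\frac{A(B-1)}T\ \le\ \frac c{T^2}.\tag{4}
\]

In particular, uniformly over these networks,

\[
\boxed{L=\Lambda T^{-A}\big(1+O(1/T)\big),\qquad I=A\log T-\log\Lambda+O(1/T).}\tag{5}
\]

(b) For the same prior, if \(B\ge1\) and \(T>0\), then

\[
\Lambda\,(T+B+A/2)^{-A}\ \le\ \Lambda\frac{\Gamma(T+B)}{\Gamma(T+A+B)}\ \le\ L\ \le\ \Lambda\,(T+B-1)^{-A}.\tag{6}
\]

(c) Let \(\mu\) have any prior whose distribution function \(\Pi\) is regularly varying at zero with index \(A\ge0\). Then \(L\sim\Gamma(1+A)\,\Pi(1/T)\) as \(T\to\infty\), uniformly over networks.

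Both sides of Equation (3) are sharp. Take \(C\) children of the root, each with one occasion and choice probability \(r\). Then \(m(\mu)=(1-r\mu)^C\). The lower bound is attained at \(r=1\), and the upper bound is approached when \(r=T/C\) and \(C\to\infty\).

### 2.3 The second-order term on trees

Equation (4) confines the first correction to an interval. On a tree we can locate it exactly.

**Proposition 2 (product form).** On every tree there are numbers \(c_j\in(0,1]\) such that \(m(\mu)=\prod_j(1-c_j\mu)\). Put \(Q=\sum_jc_j^2=T^2-m''(0)\). Under the \(\mathrm{Beta}(A,B)\) prior, uniformly over trees with \(T\ge1\),

\[
L=\Lambda T^{-A}\left[1-\frac{A(B-1)}T-\frac{A(A+1)\,Q}{2T^2}+O(T^{-2})\right].\tag{7}
\]

In the design of Equation (1), \(Q=C\sum_{j<n}\kappa^2/(\kappa+j)^2\). Thus \(Q/T=1\) when \(n=1\), and \(Q/T\to0\) when \(n\to\infty\) at fixed \(\kappa\). Both \(1/T\) coefficients in Equation (4) are therefore optimal, even within the original model. The product form can fail once contexts have two parents (Supplement S3).

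### 2.4 A recursion for the effective exposure

To use the law, we need to obtain \(T\) from the design. A natural approximation lets each context discount what it receives and pass the result to its parents. Put \(\phi_\kappa(s)=\min\{s,d_\kappa(s)\}\). Working backward from \(v=V\), define the input \(\sigma_v\) and output \(\tau_v\) by

\[
\sigma_v=\sum_{i:\,v(i)=v}r_i+\sum_{u>v}w_{uv}\tau_u,\qquad \tau_v=\phi_{\kappa_v}(\sigma_v).\tag{8}
\]

The approximation to \(T\) is the input at the root, \(\tau=\sigma_0\).

Call a context *simple* if it has no children and all its occasions have \(r_i=1\). The recursion is exact at simple contexts. Elsewhere it replaces a random count by its mean, so its errors might be expected to compound with depth. Let \(\sigma_*\) be the smallest input to a context that is not simple, with \(\sigma_*=\infty\) if all contexts are simple.

**Proposition 3 (accuracy of the recursion).** Every network satisfies \(T\le\tau\). In the other direction:

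(a) Every network satisfies \(T\ge(1-1/\sigma_*)\,\tau\). For each \(\sigma\ge1\), the infimum of \(T/\tau\) over networks with \(\sigma_*\ge\sigma\) and \(\tau>0\) is exactly \(1-1/\sigma\).

(b) Every network satisfies \(T\ge\tau/(D+1)\).

(c) Every tree satisfies \(T\ge\frac49\tau\). If all \(r_i=1\), then \(T\ge\frac45\tau\).

None of these bounds depends on the concentrations, and (a) and (c) do not depend on depth. Combining them with Equation (5) gives

\[
L\sim\Lambda\,\tau^{-A}\qquad\text{whenever }\tau\to\infty\text{ and }\sigma_*\to\infty.\tag{9}
\]

It also gives \(I=A\log(1+\tau)+O(1)\) on all trees, and on all networks of bounded depth.

### 2.5 Each level of nesting costs one logarithm

On a tree, the recursion can be solved up to constant factors. Let \(|v|\) be the distance from \(v\) to the root, and let \(b_v\) be its number of children plus its number of occasions. Write \(\ell(x)=1+\log x\), and let \(\ell_k\) be the \(k\)-fold iterate of \(\ell\).

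**Proposition 4 (iterated-logarithm law).** Fix \(A,B>0\) and \(0<\kappa_-\le\kappa_+<\infty\). Consider trees with at least one context, no occasions at the root, all \(r_i=1\), and all \(\kappa_v\in[\kappa_-,\kappa_+]\). Uniformly over these trees,

\[
I=A\log H+O(1),\qquad H=\sum_{u:\,|u|=1}\ \max_{v\text{ in the subtree of }u}\ \ell_{|v|}(b_v).\tag{10}
\]

The subtree of \(u\) includes \(u\). Branches of the root contribute additively, and within each branch a single context determines the order of the contribution. For the design of Equation (1), \(H=C(1+\log n)\).

### 2.6 An uncertain concentration separates the two exponents

A learner may not know how strongly contexts resemble one another. Because Equation (5) is uniform in \(\kappa\), it can be averaged over a prior for that parameter.

**Proposition 5 (unknown concentration).** In the design of Equation (1), let the common \(\kappa\) be random and independent of \(\mu\). Suppose that for some \(a>0\), the ratio \(P(\kappa\le x)/x^a\) is bounded above and away from zero on \((0,1]\). Uniformly in \(C\ge1\) and \(n\ge16\),

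\[
I=A\log C+\min(a,A)\log\log n-\mathbf 1_{\{a=A\}}\log\log\log n+O(1).\tag{11}
\]

When \(a\le A\), the product \(C\log n\) no longer determines the evidence up to a bounded error. Long repetition can be explained by a small concentration, under which the occasions in a context nearly duplicate one another.

## 3. Methods

### 3.1 Tracing omissions to the shared rate

We use the count representation of the Chinese restaurant franchise [4] and its extension to several parents [5,6]. Each occasion \(i\) independently places a token at \(v(i)\) with probability \(r_i\). The contexts are then processed in the order \(V,\dots,1\). If context \(v\) holds \(N_v\) tokens, they are replaced by

\[
K_v=\sum_{j=0}^{N_v-1}\xi_{vj}
\]

tokens, where the \(\xi_{vj}\) are independent Bernoulli variables with means \(\kappa_v/(\kappa_v+j)\). Each new token independently moves to \(u\) with probability \(w_{vu}\), and is discarded with the remaining probability. Let \(N_0\) be the final number of tokens at the root. Supplement S1 verifies that

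\[
m(\mu)=\mathbb E[(1-\mu)^{N_0}],\qquad T=\mathbb E[N_0].\tag{12}
\]

### 3.2 Classical results used in the proofs

Besides standard facts about gamma functions and gamma variables, we use three results.

- **Harris's inequality** [12]. Two bounded nondecreasing functions of independent real random variables have nonnegative covariance.
- **Descartes' rule for power series** [15, Part V, Chapter 1]. A nonzero real power series converging on \((-1,1)\) has at most as many zeros in \((0,1)\) as its coefficient sequence has sign changes.
- **Karamata's Abelian theorem** [16, Section XIII.5]. If the distribution function \(F\) of a finite measure on \([0,\infty)\) is regularly varying at zero with index \(A\ge0\), then \(\int e^{-Tx}\,dF(x)\sim\Gamma(1+A)F(1/T)\) as \(T\to\infty\).

## 4. Results

Throughout this section the prior is \(\mathrm{Beta}(A,B)\), and all \(r_i=1\) unless stated otherwise.

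### 4.1 Unequal exposure and small samples obey the same law

For conditionally independent contexts with \(n_v\) omissions each, \(T=\sum_vd_{\kappa_v}(n_v)\) exactly. Equation (5) holds however the counts and concentrations vary.

The bounds are already informative for small samples. With \(A=1\) and \(B=4\), Equation (6) gives \(4/(T+4)\le L\le4/(T+3)\). The table compares these bounds with the likelihoods reported in [1] for sixteen omissions at \(\kappa=4\).

| Contexts × omissions | \(T\) | Bounds on \(L\) | Reported \(L\) |
|---|---|---|---|
| 1 × 16 | 6.86 | [0.368, 0.406] | 0.379 |
| 4 × 4 | 12.15 | [0.247, 0.264] | 0.250 |
| 16 × 1 | 16 | [0.200, 0.211] | 0.200 |

Equation (6) has no hidden constants. It therefore remains valid when \(A\) and \(B\) grow, as they do when auxiliary observations calibrate the shared rate.

### 4.2 Form choice drops out under prolonged repetition

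Suppose that each of \(C\) conditionally independent contexts has \(n\) occasions with choice probability \(r\), and that \(rn\ge1\). Proposition 3(a) gives

\[
\Big(1-\frac1{rn}\Big)\,C\,d_\kappa(rn)\le T\le C\,d_\kappa(rn).
\]

For fixed \(r\) and \(\kappa\), it follows that \(L\sim\Lambda(C\kappa\log n)^{-A}\) as \(n\to\infty\), uniformly in \(C\). The leading term does not involve \(r\). With one occasion per context, by contrast, \(T=rC\).

### 4.3 Crossing and nesting reduce the value of new contexts

Fix a common \(\kappa\). Let \(S\) speakers and \(S\) topics be children of the root. Each speaker–topic pair defines a conversation with weight \(1/2\) on each of its two parents and with \(n\) omissions. Every speaker and topic has input \(S\,d_\kappa(n)/2\). When this input tends to infinity, Equation (9) gives

\[
L\sim\Lambda\,\big[2\kappa S\log\big(S\,d_\kappa(n)\big)\big]^{-A}.
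\]

At fixed \(n\), the \(C=S^2\) conversations supply \(\frac A2\log C+A\log\log C+O(1)\) nats. To leading order, this is half the evidence of \(C\) conditionally independent conversations.

Nesting is more costly. Let \(F\) families be children of the root, each with \(C\) conversations of \(n\) omissions. As \(C\,d_\kappa(n)\to\infty\), uniformly in \(F\),

\[
L\sim\Lambda\,\big[F\kappa\log\big(C\,d_\kappa(n)\big)\big]^{-A}.
\]

In a complete binary tree with two omissions at each leaf, \(H=2\ell(2)\) at every depth. By Proposition 4, the evidence stays bounded even though the numbers of contexts and omissions grow exponentially.

## 5. Discussion

### 5.1 Relation to earlier work

The form of the law and its constant are due to Zhao [1], and the token representation is standard [4–6]. Nested logarithms are familiar from hierarchical cluster counts [7,8] and gamma belief networks [9]. Blunsom et al. [10] cautioned against substituting expected table counts in hierarchical models. Proposition 3 quantifies the error of such a substitution for the present problem.

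Our proof of Equation (3) adapts an idea of Arratia [11], who obtained a negative correlation for coalescing random walks from a positive-correlation inequality. Related inequalities are used by van den Berg and Kesten [13]. Here the idea is applied to Dirichlet transitions, where it gives submultiplicativity of the omission likelihood.

The preservation of real zeros behind Proposition 2 is of a known type. It is closely related to Brenti's results on rising factorials [14] and to the corresponding theorem of Liggett and Vandenberg-Rodes for Kingman's coalescent [17]. We give a short direct proof. Liggett and Vandenberg-Rodes also report that their stability property is lost when there are several sites, much as the product form is lost here when contexts overlap.

### 5.2 Scope of the law

The local rates must follow Equation (2), and we make no claim for arbitrary local distributions. Proposition 5 shows that even averaging over \(\kappa\) can change the exponents. The bounds in Equations (3) and (4) and in Proposition 3(a) are optimal. We do not claim optimality for the constants in Proposition 3(b) and (c).

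## 6. Conclusion

The joint evidence law does not require contexts that are conditionally independent, equally sampled, or equally variable. In every acyclic network of Beta rates, the evidence from absence is determined by the effective exposure, up to an error that vanishes as that exposure grows. Under a Beta prior, omissions lead a learner toward certainty that an expression is prohibited exactly when the effective exposure tends to infinity.

---

# Supplement

Sections S1–S2 prove the uniform evidence law, and Sections S3–S6 prove Propositions 2–5 in order. We write \((x)_n=x(x+1)\cdots(x+n-1)\) and take \(0^0=1\).

## S1. Tokens and the likelihood of absence

We verify Equation (12). Fix \(\mu\), and run the token process independently of the rates. If vertex \(u\) currently holds \(n_u\) tokens, consider the expectation of \(\prod_u(1-\theta_u)^{n_u}\) over both tokens and rates. It initially equals \(m(\mu)\), because

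\[
1-r_i\theta=(1-r_i)+r_i(1-\theta).
\]

When \(v\) is processed, no later context holds a token. The Beta moment formula gives

\[
\mathbb E[(1-\theta_v)^n\mid\theta_0,\dots,\theta_{v-1}]=\frac{(\kappa_v(1-\bar\theta_v))_n}{(\kappa_v)_n}=\prod_{j=0}^{n-1}\Big(1-\frac{\kappa_v\bar\theta_v}{\kappa_v+j}\Big).
\]

This is the average of \((1-\bar\theta_v)^{K_v}\) over the \(\xi_{vj}\), given \(N_v=n\). Moreover,

\[
1-\bar\theta_v=\Big(1-\sum_uw_{vu}\Big)+\sum_uw_{vu}(1-\theta_u),
\]

which is the average factor contributed by one token after it moves. Processing \(v\) therefore leaves the expectation unchanged. At the end it equals \(\mathbb E[(1-\mu)^{N_0}]\). Since \(N_0\) is bounded, \(m\) is a polynomial, and differentiation at zero gives \(T=\mathbb E[N_0]\). \(\square\)

## S2. Why the effective exposure controls the whole likelihood

**Submultiplicativity.** If \(x,y\ge0\) and \(x+y\le1\), then \(m(x+y)\le m(x)\,m(y)\).

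**Proof.** We construct the rates \((X_v,Y_v)\) of two mutually exclusive variants, starting from \((X_0,Y_0)=(x,y)\). Let \(G_1,\dots,G_V\) be independent standard gamma processes. Each starts at zero and has independent increments, and its increment over an interval of length \(t\) is \(\mathrm{Gamma}(t,1)\). At context \(v\), put

\[
a=\sum_uw_{vu}X_u,\qquad b=\sum_uw_{vu}Y_u,\qquad \kappa=\kappa_v,
\]

and define

\[
X_v=\frac{G_v(\kappa a)}{G_v(\kappa)},\qquad Y_v=1-\frac{G_v(\kappa(1-b))}{G_v(\kappa)}.\tag{S1}
\]

By induction \(a+b\le1\), so these are normalized increments over nonoverlapping intervals, and \(X_v+Y_v\le1\). Given the earlier pairs, \(X_v\), \(Y_v\), and \(X_v+Y_v\) are Beta variables with concentration \(\kappa\) and means \(a\), \(b\), and \(a+b\). Hence each of the systems \(X\), \(Y\), and \(X+Y\) follows Equation (2), with root values \(x\), \(y\), and \(x+y\), respectively.

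Order pairs by declaring \((p,q)\preceq(p',q')\) when \(p\le p'\) and \(q\ge q'\). Order sequences of pairs coordinatewise. The transition (S1) has two properties.

*Monotonicity.* For a fixed path \(G_v\), the pair \((X_v,Y_v)\) is a nondecreasing function of the earlier pairs. This holds because the weights are nonnegative and \(G_v\) is nondecreasing.

*Conditional positive correlation.* Given the earlier pairs, any two bounded nondecreasing functions of \((X_v,Y_v)\) have nonnegative covariance. If \(a=1\), the pair is constant. Otherwise set

\[
U=\frac{G_v(\kappa(1-b))-G_v(\kappa a)}{G_v(\kappa)-G_v(\kappa a)}.
\]

By beta–gamma independence, \(U\) is independent of the pair \(\big(G_v(\kappa a),\,G_v(\kappa)-G_v(\kappa a)\big)\), and hence of \(X_v\). Also \(Y_v=(1-X_v)(1-U)\). In the order \(\preceq\), the pair \((X_v,Y_v)\) is thus a nondecreasing function of the independent real variables \(X_v\) and \(U\). Harris's inequality gives the claim.

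It follows by induction on \(v\) that any two bounded nondecreasing Borel functions \(f,h\) of the pairs up to \(v\) have nonnegative covariance. The case \(v=0\) is trivial. For the step, let \(\hat f,\hat h\) be the conditional expectations given the pairs before \(v\), obtained by integrating over \(G_v\). The second property gives \(\mathbb E[fh]\ge\mathbb E[\hat f\hat h]\). By the first property, \(\hat f\) and \(\hat h\) are nondecreasing, so the induction hypothesis gives \(\mathbb E[\hat f\hat h]\ge\mathbb E[f]\,\mathbb E[h]\).

Now take

\[
f=-\prod_i(1-r_iX_{v(i)}),\qquad h=\prod_i(1-r_iY_{v(i)}).
\]

Both are nondecreasing in \(\preceq\). Since \(0\le1-r(X+Y)\le(1-rX)(1-rY)\),

\[
m(x+y)\le\mathbb E[-fh]\le\mathbb E[-f]\,\mathbb E[h]=m(x)\,m(y).\qquad\square
\]

**Proof of Proposition 1.** Iterating submultiplicativity gives, for every \(k\ge1\),

\[
m(\mu)\le m(\mu/k)^k=\big(1-T\mu/k+O(k^{-2})\big)^k.
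\]

Letting \(k\to\infty\) with the network fixed proves the upper bound in Equation (3). The lower bound is Jensen's inequality applied to Equation (12); the case \(\mu=1\) is immediate.

(a) Integrating Equation (3) against the Beta prior gives

\[
\Lambda\frac{\Gamma(T+B)}{\Gamma(T+A+B)}\le L\le\mathbb E[e^{-T\mu}].\tag{S2}
\]

Both sides depend on the network only through \(T\). The expansion of a gamma ratio shows that the left side equals

\[
\Lambda T^{-A}\Big[1-\frac{A(A+2B-1)}{2T}+O(T^{-2})\Big].
\]

For the right side, write \((1-\mu)^{B-1}=1-(B-1)\mu+O(\mu^2)\) on \([0,1/2]\). The interval \((1/2,1]\) contributes at most \(e^{-T/2}\). For each fixed integer \(k\ge0\), this yields

\[
\mathbb E[\mu^ke^{-T\mu}]=\Lambda\,(A)_k\,T^{-A-k}\Big[1-\frac{(A+k)(B-1)}T+O(T^{-2})\Big].\tag{S3}
\]

The case \(k=0\) completes Equation (4). By (S2), \(T^AL\) is also bounded away from zero for \(T\ge1\), so taking logarithms gives Equation (5).

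(b) For \(B\ge1\), use \((1-\mu)^{B-1}\le e^{-(B-1)\mu}\) on the right of (S2) and extend the integral to infinity. This gives the upper bound. The first inequality in Equation (6) follows from \(\psi\le\log\) and concavity:

\[
\log\frac{\Gamma(T+B+A)}{\Gamma(T+B)}=\int_0^A\psi(T+B+s)\,ds\le A\log(T+B+A/2).
\]

(c) By Equation (3), \(L\) lies between the Laplace transforms at \(T\) of \(-\log(1-\mu)\) and of \(\mu\). Their distribution functions are \(\Pi(1-e^{-x})\) and \(\Pi(x)\). These are asymptotically equal at zero, by monotonicity and regular variation. Karamata's theorem gives the same asymptotic value for both transforms. \(\square\)

The upper bound also applies inside the network. Regard \(v\) as a root, keep the contexts after it, and delete all earlier vertices together with their occasions and the weights leading to them. The root count of this smaller network has the law of \(N_v\). Hence

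\[
\mathbb E[(1-x)^{N_v}]\le e^{-x\,\mathbb E[N_v]}\qquad(0\le x\le1).\tag{S4}
\]

## S3. The product form on trees

We show by induction from the leaves that the generating function of each \(N_v\) has only real nonpositive zeros. On a tree, different subtrees supply independent counts. The generating function of \(N_v\) is therefore the product of the factors \(1-r_i+r_iz\) for its own occasions and the generating functions of \(K_u\) for its children. It suffices to show that passing from \(N_v\) to \(K_v\) preserves the property.

Write \(\kappa=\kappa_v\). If \(N_v\) has generating function \(f(z)=\sum_{n\le e}a_nz^n\), of degree \(e\), then \(K_v\) has generating function \(R(\kappa z)\), where

\[
R(y)=\sum_{n\le e}a_n\frac{(y)_n}{(\kappa)_n}.
\]

For \(|t|<1\), the binomial series gives

\[
\sum_{k\ge0}\frac{(-k)_n}{(\kappa)_n}\frac{(\kappa)_k}{k!}t^k=(-t)^n(1-t)^{-\kappa-n}.
\]

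Consequently,

\[
\sum_{k\ge0}R(-k)\frac{(\kappa)_k}{k!}t^k=(1-t)^{-\kappa}f\Big(\frac{-t}{1-t}\Big).
\]

If \(f\) has \(e\) distinct negative zeros, the right side has \(e\) zeros in \((0,1)\). By Descartes' rule, the sequence \(R(0),R(-1),\dots\) has at least \(e\) sign changes. Thus \(R\), which has degree \(e\), has \(e\) negative zeros. Repeated zeros and zeros at the origin follow by approximation, since the map \(f\mapsto R\) is continuous and preserves degree.

It follows that every \(N_v\) is distributed as a sum of independent Bernoulli variables. Equation (12) then gives \(m(\mu)=\prod_j(1-c_j\mu)\), with \(\sum_jc_j=T\) and \(Q\le T\).

For \(\mu\le1/2\), write \(m(\mu)=e^{-T\mu-J}\). Expanding the logarithms gives \(0\le J\le T\mu^2\) and \(J=Q\mu^2/2+O(T\mu^3)\). Hence, with an absolute implied constant,

\[
m(\mu)=e^{-T\mu}\big[1-Q\mu^2/2+O(T\mu^3+T^2\mu^4)\big].
\]

The region \(\mu>1/2\) contributes an exponentially small amount. Integrating with (S3) proves Equation (7). \(\square\)

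To see that the product form can fail on other networks, take a child of the root with concentration \(\kappa\). Add three contexts, each with one occasion (\(r_i=1\)), weight \(1/2\) on this child, and weight \(1/2\) on the root. As \(\kappa\to0\), the generating function of \(N_0\) tends to \(z(1+3z+4z^2)/8\). It therefore has nonreal zeros for all small \(\kappa\).

## S4. Why errors in the recursion do not compound

Put \(s_v=\mathbb E[N_v]\) and \(t_v=\mathbb E[K_v]\). Then \(T=s_0\) and

\[
s_v=\sum_{i:\,v(i)=v}r_i+\sum_{u>v}w_{uv}t_u.\tag{S5}
\]

Let \(W\sim\mathrm{Beta}(1,\kappa)\) be independent of the tokens. The integral formula for the digamma function gives

\[
d_\kappa(s)=\mathbb E\,\frac{1-(1-W)^s}{W}.
\]

Thus \(d_\kappa\) is increasing and concave, with \(d_\kappa(0)=0\) and \(d_\kappa(1)=1\). The function \(\phi_\kappa\) is also increasing and concave. It equals \(s\) on \([0,1]\) and \(d_\kappa(s)\) on \([1,\infty)\), so it agrees with \(d_\kappa\) at all nonnegative integers.

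Define \(g_\kappa(s)=\mathbb E[(1-e^{-sW})/W]\). With \(\kappa=\kappa_v\), we have \(t_v=\mathbb E[d_\kappa(N_v)]\). Inequality (S4) and Jensen's inequality give

\[
g_\kappa(s_v)\le t_v\le\phi_\kappa(s_v).\tag{S6}
\]

The right side and backward induction prove \(t_v\le\tau_v\) and \(T\le\tau\).

For the lower bounds, let \(\lambda\in[0,1]\). By (S5), if \(t_u\ge\lambda\tau_u\) for every child \(u\) of \(v\), then \(s_v\ge\lambda\sigma_v\). Each induction below therefore only needs to pass from \(s_v\) to \(t_v\).

### S4.1 Large inputs

Suppose that \(s_v\ge\lambda\sigma\) and \(\lambda\sigma\le\sigma-1\), where \(\sigma=\sigma_v\). For \(x\in[0,1]\),

\[
1-e^{-\lambda\sigma x}\ge\lambda\,[1-(1-x)^\sigma].
\]

Indeed, both sides vanish at zero, and their derivatives are ordered because

\[
e^{-\lambda\sigma x}\ge e^{-(\sigma-1)x}\ge(1-x)^{\sigma-1}.
\]

Setting \(x=W\), dividing by \(W\), and using (S6) gives \(t_v\ge\lambda\tau_v\).

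If \(1<\sigma_*<\infty\), take \(\lambda=1-1/\sigma_*\). The step just proved applies at every context that is not simple, and \(t_v=\tau_v\) at simple contexts. This proves the inequality in Proposition 3(a). The cases \(\sigma_*\le1\) and \(\sigma_*=\infty\) are immediate.

### S4.2 Bounded depth

Concavity and monotonicity give \(1-e^{-\lambda y}\ge(1-e^{-\lambda})\min(y,1)\) for \(y\ge0\). We also have

\[
\phi_\kappa(\sigma)\le\mathbb E\,\frac{\min(\sigma W,1)}W.
\]

This is an equality for \(\sigma\le1\), and follows from Bernoulli's inequality for \(\sigma\ge1\). By (S6), the bound \(s_v\ge\lambda\sigma_v\) therefore implies

\[
t_v\ge(1-e^{-\lambda})\tau_v\ge\frac{\lambda}{1+\lambda}\tau_v.
\]

The map \(\lambda\mapsto\lambda/(1+\lambda)\) sends \(1/k\) to \(1/(k+1)\). By induction, \(t_v\ge\tau_v/(k+1)\) whenever the longest chain descending from \(v\) has \(k\) contexts, including \(v\). This proves Proposition 3(b).

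### S4.3 Trees

First take \(\lambda=4/9\). If \(\sigma_v\ge9/5\), Section S4.1 supplies the induction step. Suppose instead that \(\sigma_v<9/5\). Since \(\xi_{u0}=1\) for every \(u\), we have \(K_v\ge1\) whenever some occasion in the subtree of \(v\) places a token. The sum of \(r_i\) over that subtree is at least \(\sigma_v\), because \(\phi_\kappa(s)\le s\). As \((1-e^{-s})/s\) is decreasing,

\[
t_v\ge1-e^{-\sigma_v}\ge\tfrac59(1-e^{-9/5})\,\sigma_v\ge\tfrac49\tau_v.
\]

Now let all \(r_i=1\), and take \(\lambda=4/5\). Then \(N_v\ge1\) and \(K_v\ge1\) always. If \(\sigma_v\le5/4\), we have \(t_v\ge1\ge\frac45\tau_v\).

Otherwise put \(s=\frac45\sigma_v\), so that \(1<s\le s_v\). By Section S3, \(N_v\) is distributed as a finite sum of independent Bernoulli variables. One of them has mean one, since \(P(N_v=0)=0\). Hence

\[
\mathbb E[(1-x)^{N_v}]\le(1-x)e^{-(s-1)x}.
\]

By the integral formula for \(d_\kappa\), it suffices to prove

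\[
1-(1-x)e^{-(s-1)x}\ge\tfrac45\big[1-(1-x)^{5s/4}\big]\qquad(0\le x\le1).
\]

Both sides vanish at zero. The derivative of the left side is

\[
s\,e^{-(s-1)x}\big[1-(1-1/s)x\big]\ \ge\ s(1-x)^{s-1}(1-x)^{1-1/s}\ \ge\ s(1-x)^{5s/4-1}.
\]

The first inequality uses \(e^{-x}\ge1-x\) and Bernoulli's inequality. The second uses \(s/4+1/s\ge1\). The last expression is the derivative of the right side, which proves Proposition 3(c).

### S4.4 Optimality of the input bound

Fix \(\sigma\ge1\) and \(y>\sigma-1\). Since \(\mathbb E[W]=1/(\kappa+1)\) and \(\mathbb E[W^2]=O(\kappa^{-2})\), as \(\kappa\to\infty\) we have

\[
\frac{d_\kappa(\sigma)}\sigma=1-\frac{\sigma-1}{2\kappa}+O(\kappa^{-2}),\qquad \frac{g_\kappa(y)}y=1-\frac y{2\kappa}+O(\kappa^{-2}).
\]

Put \(\rho=\sigma/d_\kappa(\sigma)\ge1\), and fix \(\kappa\) so large that \(q=\rho\,g_\kappa(y)/y<1\).

Build layers \(1,\dots,D\) of contexts with concentration \(\kappa\). Their sizes are \(M_1\) and \(M_{k+1}=\lfloor M_k/\rho\rfloor\). Each context in layer \(k<D\) has weight \(1/M_{k+1}\) on every context in layer \(k+1\). Each context in layer \(D\) has weight one on the root. Only layer 1 has occasions: each of its contexts has \(\lceil\sigma\rceil\) of them, with choice probability \(\sigma/\lceil\sigma\rceil\).

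Let \(M_1\to\infty\) with \(D\) fixed. By induction on the layer, the input to every context is at least \(\sigma\) and tends to \(\sigma\). Hence \(\sigma_*\ge\sigma\) and \(\tau/M_D\to\sigma/\rho\).

Let \(z_k\) be the expected number of tokens leaving layer \(k\), and put \(y_k=\rho\limsup z_k/M_k\). Then \(y_k\le\sigma\), because \(t_v\le\tau_v\). Also \(\limsup T/\tau=y_D/\sigma\).

Given that \(Z\) tokens leave layer \(k\), each context in the next layer receives a \(\mathrm{Binomial}(Z,1/M_{k+1})\) number. Jensen's inequality in \(Z\) gives

\[
\frac{z_{k+1}}{M_{k+1}}\le\mathbb E\,\frac{1-(1-W/M_{k+1})^{z_k}}W.
\]

The integrand is at most \(\max(z_k,1)/M_{k+1}\), which is bounded. The reverse Fatou lemma therefore gives \(y_{k+1}\le\rho\,g_\kappa(y_k)\). Since \(g_\kappa\) is increasing and concave with \(g_\kappa(0)=0\), it follows that

\[
y_{k+1}\le q\max(y_k,y).
\]

For large \(D\), we obtain \(y_D\le y\), and hence \(\limsup T/\tau\le y/\sigma\). Letting \(y\) decrease to \(\sigma-1\) completes the proof of Proposition 3. \(\square\)

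## S5. Solving the recursion on a tree

The ratio \(d_\kappa(s)/\ell(s)\) is positive and continuous on \([\kappa_-,\kappa_+]\times[1,\infty)\). It tends to \(\kappa\) as \(s\to\infty\), uniformly in \(\kappa\). There are thus constants \(\alpha,\beta>0\) such that

\[
\alpha\,\ell(s)\le d_\kappa(s)\le\beta\,\ell(s)
\]

on this set. For \(x,y\ge1\), we also have \(\ell(xy)\le\ell(x)\ell(y)\) and \(\ell(x^2)\le2\ell(x)\). Choose \(R\ge1\) so large that \(\ell(R)\le\alpha R\) and \(2\beta\ell(R)\le R\).

Define recursively

\[
x_v=\max\big(\{b_v\}\cup\{h_u:u\text{ a child of }v\}\big),\qquad h_v=\ell(x_v).
\]

Unfolding this definition gives \(H=\sum_{|u|=1}h_u\). All of \(\sigma_v,\tau_v,x_v,h_v\) are at least one.

We prove by induction that \(h_v/R\le\tau_v\le Rh_v\). If this holds for the children of \(v\), then \(\sigma_v\ge x_v/R\). Moreover, \(\sigma_v\) is a sum of \(b_v\) terms, each at most \(Rx_v\), so \(\sigma_v\le Rx_v^2\). Therefore

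\[
h_v\le\ell(R\sigma_v)\le\ell(R)\,\tau_v/\alpha\le R\tau_v,
\]

\[
\tau_v\le\beta\,\ell(Rx_v^2)\le2\beta\,\ell(R)\,h_v\le Rh_v.
\]

Summing over the children of the root and applying Proposition 3 gives \(4H/(5R)\le T\le RH\). Since \(N_0\ge1\), we have \(T\ge1\), and Equation (5) proves Proposition 4. \(\square\)

## S6. Averaging over the concentration

Write \(\asymp\) for equality up to positive factors that depend only on the priors, and put \(y=\log n>e\). Given \(\kappa\), the effective exposure is \(C\,d_\kappa(n)\ge1\). Equation (5) therefore gives

\[
L\asymp C^{-A}\,\mathbb E[d_\kappa(n)^{-A}].
\]

Recall that \(d_\kappa(n)=1+\sum_{j=1}^{n-1}\kappa/(\kappa+j)\). For \(\kappa>1\), this is at least \(y\), so such values contribute at most \(y^{-A}\) to the expectation. For \(\kappa\le1\), we have \(d_\kappa(n)\asymp1+\kappa y\). Integration by parts gives

\[
\mathbb E\big[(1+\kappa y)^{-A};\ \kappa\le1\big]=\frac{P(\kappa\le1)}{(1+y)^A}+Ay\int_0^1\frac{P(\kappa\le x)}{(1+xy)^{A+1}}\,dx.
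\]

Substituting \(t=xy\), we obtain

\[
\mathbb E[d_\kappa(n)^{-A}]\asymp y^{-A}+y^{-a}\int_0^y\frac{t^a}{(1+t)^{A+1}}\,dt.
\]

The right side has order \(y^{-a}\) if \(a<A\), order \(y^{-A}\log y\) if \(a=A\), and order \(y^{-A}\) if \(a>A\). Taking logarithms proves Proposition 5. \(\square\)
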